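# The Price of Randomizing the Golub–Klema–Stewart Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Golub–Klema–Stewart algorithm (RGKS) chooses $k$ skeleton columns by pivoting on singular vectors estimated by a randomized SVD (RSVD). Existing analyses charge RGKS for the full error of that estimate. We ask how much of this error actually reaches the skeleton. For fixed rank and oversampling and $q$ power iterations, the worst-case answer is a factor of order $(\log r_k)^{1/(4q+4)}$, where $r_k$ is the residual stable rank. The RSVD itself can lose a power of $r_k$. Up to the logarithmic factor, RGKS obeys the same subspace geometry bounds as its deterministic parent. No singular value gap is needed, and the estimated subspace may be nearly orthogonal to the true one. A matching lower bound shows that the factor is necessary, and that it survives polynomially large oversampling.

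## 1. Introduction

An interpolative decomposition approximates a real $m\times n$ matrix $A$ by projecting it onto $k$ of its own columns. If the chosen columns, or skeleton, have indices $J$, then the error is
$$E_J=A-A_{:,J}(A_{:,J})^\dagger A.$$
Armstrong, Buzali, and Damle [2] describe this error through two kinds of structure. The first is spectral decay, measured by the gap and the residual stable rank,
$$\gamma_k=\frac{\sigma_{k+1}}{\sigma_k},\qquad r_k=\sum_{i>k}\frac{\sigma_i^2}{\sigma_{k+1}^2}.$$
The second is the geometry of the leading right singular subspace $\mathcal V_k$. Let $\varphi_{\max}(J)$ be the largest principal angle between $\mathcal V_k$ and $\mathcal I_J=\operatorname{span}\{e_j:j\in J\}$. Then [2, 11]
$$\|E_J\|_2\le\sigma_{k+1}\sec\varphi_{\max}(J).\tag{1.1}$$
The best guarantee that (1.1) can give is therefore
$$\eta_k=\min_{|J|=k}\sec\varphi_{\max}(J).$$
This number is near $1$ when $k$ leverage scores are sufficiently near $1$, and it never exceeds $\sqrt{1+k(n-k)}$.

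The Golub–Klema–Stewart algorithm (GKS) [7] pivots on a basis for $\mathcal V_k$. With strong pivoting, its error is $O(k\eta_k\sigma_{k+1})$. The RGKS algorithm of [2] pivots instead on an RSVD estimate $\widehat{\mathcal V}_k$. Two of the experimental findings in [2] are only partly explained there. RGKS stays accurate when $\widehat{\mathcal V}_k$ is far from $\mathcal V_k$, and on coherent matrices it can be more accurate than the RSVD from which it was computed.

Both findings suggest that the error of the RSVD is the wrong measure of what RGKS loses. We therefore ask: *by what factor does the guarantee of GKS deteriorate when its SVD is randomized?*

### 1.1. Main Contributions

Write $\widehat\varphi_{\max}$ for the largest angle between $\mathcal I_J$ and $\widehat{\mathcal V}_k$. Let $\widehat V_k$ be an orthonormal basis for $\widehat{\mathcal V}_k$, and let $\widehat V_J$ consist of its rows indexed by $J$. We call $J$ *$f$-dominant* if $\widehat V_J$ is invertible and all entries of $\widehat V_k\widehat V_J^{-1}$ have modulus at most $f$. The Gu–Eisenstat algorithm [9] returns such a skeleton for any chosen $f>1$.

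The following statement collects parts of Theorems 4.1, 4.2, and 5.1.

**Theorem 1.1.** *Let $\operatorname{rank}A>k$ and $0<\delta<1$. Run the RSVD with oversampling $p\ge0$ and $q\ge0$ power iterations, and put*
$$\Lambda=C\left[\Big(\frac{k+p}{\delta}\Big)^{C}\log(e\,r_k)\right]^{1/(4q+4)},\tag{1.2}$$
*where $C$ is an absolute constant. With probability at least $1-\delta$, every skeleton with $\widehat\varphi_{\max}<\pi/2$ satisfies*
$$\|E_J\|_2\le\sigma_{k+1}\sqrt{1+\Lambda^2\sec^2\widehat\varphi_{\max}},$$
*and every $f$-dominant skeleton satisfies*
$$\|E_J\|_2\le3fk\,\Lambda\,\eta_k\,\sigma_{k+1}.$$
*For fixed $k\ge2$, $p$, $q$, $f$, and $\delta<0.9$, the order $(\log r_k)^{1/(4q+4)}$ cannot be improved in either bound.*

In place of $\Lambda$, earlier gap-free bounds have a quantity that can be of order $r_k^{1/(4q+4)}$. Theorem 1.1 thus improves the dependence on $r_k$ exponentially. It has three consequences for fixed $k\ge2$, $p$, $f$, and $\delta$.

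- For fixed $q$, the worst-case error ratio of RGKS over matrices with $n$ columns has order $\sqrt n\,(\log n)^{1/(4q+4)}$.
- RGKS recovers the GKS guarantee up to a constant after $\Theta(\log\log r_k)$ power iterations.
- When $\eta_k$ is bounded, RGKS can be more accurate than its own RSVD by a power of $r_k$.

For $p=0$ the proof is short and gives explicit constants. Most of our work concerns $p\ge1$, where the RSVD discards $p$ directions in a way that depends on the sketch. In that case the exponent $C$ we obtain is large, so the result should be read as an asymptotic law. We do not claim that the dependence on $k$ is optimal. All statements are in exact arithmetic, and we report no experiments.

## 2. Background and Notation

Fix an SVD of $A$ with right singular vectors $[V_k\ V_\perp]$ and singular values $\Sigma_k,\Sigma_\perp$, padded with zeros to total length $n$. We allow $\sigma_k=\sigma_{k+1}$ and assume $\sigma_{k+1}>0$. Put $K=A^TA$, $\lambda_i=\sigma_i^2$, and $\ell=k+p\le\min\{m,n\}$. Unlabeled norms are Euclidean or spectral.

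> **Algorithm 2.1 (RGKS [2]).**
> 1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times\ell}$.
> 2. Let $Q$ be the orthonormal factor in a thin QR factorization of $AK^q\Omega$.
> 3. Let $\widehat V_k$ hold the leading $k$ right singular vectors of $Q^TA$.
> 4. Choose $J$ by a rank-revealing QR factorization of $\widehat V_k^T$.

Our bounds hold for all skeletons at once, so any pivoting rule may be used in line 4, and $f$ may be measured afterwards. Golub–Businger pivoting gives $f\le2^{k-1}$. Every $f$-dominant skeleton has $\sec\widehat\varphi_{\max}\le\sqrt{1+f^2k(n-k)}$ [9].

Previous analyses of line 4 take two routes. The first compares subspaces. If $\theta_{\max}$ is the largest angle between $\mathcal V_k$ and $\widehat{\mathcal V}_k$, then [2, section 6.2] gives
$$\|E_J\|_2\le\sigma_{k+1}\sec(\widehat\varphi_{\max}+\theta_{\max}),\tag{2.1}$$
provided the two angles sum to less than $\pi/2$. The same paper proposes that row-wise subspace errors, of the kind studied in [19], are more relevant than $\theta_{\max}$. It proves a first-order bound in terms of such errors. That proposal is the starting point of our work.

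The second route multiplies the errors of the two stages:
$$\|E_J\|_2\le\|A(I-\widehat V_k\widehat V_k^T)\|_2\sec\widehat\varphi_{\max}.\tag{2.2}$$
Bounds of this form appear in [5, 10, 14, 16]. Newer selection rules [3, 4, 12] improve the cost or the guarantee of the selection stage, but they still measure it against the error of the supplied basis. Damle [4] also points out the difficulty of deciding when good pivots for $\widehat V_k$ are good for $V_k$.

A separate line of work [8, 18] pivots on an untruncated sketch with enough rows to preserve the relevant norms. Those results do not apply to $\widehat V_k$.

Our proofs repeatedly use the following estimate of Sankar, Spielman, and Teng [15]. If $X$ is a fixed $k\times k$ matrix and $G$ is standard Gaussian, then for $\epsilon,t>0$,
$$\Pr\{\sigma_{\min}(X+\epsilon G)\le t\}\le2.35\sqrt k\,t/\epsilon.\tag{2.3}$$

## 3. The Accuracy of RSVD on Sparse Vectors

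The first factor in (2.2) is the maximum of $\|Az\|$ over all unit vectors $z\perp\widehat{\mathcal V}_k$. An interpolative decomposition can be analyzed using only those $z$ that are sparse modulo $\mathcal V_k$. On such vectors the RSVD is far more accurate.

**Theorem 3.1.** *Let $\Lambda$ be as in (1.2). With probability at least $1-\delta$, the following holds. Whenever $v\in\mathcal V_k$, $c$ has at most $2k$ nonzero entries, and $z=v+c$ is orthogonal to $\widehat{\mathcal V}_k$,*
$$\|K^{q+1}z\|\le(\Lambda\sigma_{k+1})^{2q+2}\max\{\|z\|,\|c\|\},\tag{3.1}$$
$$\|Az\|\le\Lambda\sigma_{k+1}\max\{\|z\|,\|c\|\}.\tag{3.2}$$
*If $p=0$, one may instead take*
$$\Lambda^{2q+2}=1+\frac{5\sqrt k}{\delta}\left(\sqrt k+\sqrt{8k\log\Big(1+\frac{r_k}{4k}\Big)}+\sqrt{2\log\frac2\delta}\right).\tag{3.3}$$

*Proof.* See Appendix A.1. ∎

This statement resembles the null space properties of compressed sensing, and we borrow the Gaussian width calculation used in that subject [17]. The splitting of $\Omega$ below and the passage from (3.1) to (3.2) follow Halko, Martinsson, and Tropp [10].

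### 3.1. The Effects of Stable Rank

Suppose $\operatorname{rank}A>\ell$. Let $\Omega_1=V_k^T\Omega$ and $\Omega_2=V_\perp^T\Omega$, and let $\omega_1^T,\dots,\omega_n^T$ be their rows in order. Define
$$S=\Omega^TK^{2q+1}\Omega,\qquad T=\Omega^TK^{2q+2}\Omega.$$
Up to a rotation of its columns, $Q=AK^q\Omega S^{-1/2}$. Hence the right singular vectors of $Q^TA$ are $\widehat v_j=K^{q+1}\Omega x_j$, where
$$Tx_j=\widehat\lambda_jSx_j,\qquad x_i^TTx_j=\delta_{ij},\qquad\widehat\lambda_1\ge\dots\ge\widehat\lambda_\ell>0.$$
The $\widehat\lambda_j$ are the squared singular values of $Q^TA$, so $\widehat\lambda_j\le\lambda_j$.

Put $\mathcal X=\operatorname{span}\{x_1,\dots,x_k\}$. Then $z\perp\widehat{\mathcal V}_k$ if and only if
$$y:=\Omega^TK^{q+1}z=\Omega_1^Tu+\xi\quad\text{is orthogonal to }\mathcal X,\tag{3.4}$$
where
$$u=\Sigma_k^{2q+2}V_k^Tz,\qquad\xi=\Omega_2^T\Sigma_\perp^{2q+2}V_\perp^Tz.$$

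Take $\sigma_{k+1}=1$. For a general unit vector $z$, the noise $\xi$ can have size $\sqrt{r_k}$. When $z$ is sparse modulo $\mathcal V_k$, its size grows only like $\sqrt{\log r_k}$. If $p=0$, then (3.4) says $y=0$, so that $u=-\Omega_1^{-T}\xi$ is small as well.

### 3.2. The Effects of Truncation

If $p\ge1$, then $\mathcal X$ is a proper subspace that depends on $\Omega_1$. When $r_k$ is large, its position may be determined mostly by the trailing spectrum, with no useful gap between $\widehat\lambda_k$ and $\widehat\lambda_{k+1}$. We must rule out that $\Omega_1^Tu$ is nearly orthogonal to $\mathcal X$ for a large $u$. The next lemma does so for every spectrum.

**Lemma 3.2.** *There are absolute constants $N_0$ and $C_0$ with the following property. Let $p\ge1$, $\operatorname{rank}A>\ell$, $\sigma_{k+1}=1$, and $N\ge\max\{N_0,\ell,q+1\}$. With probability at least $1-C_0/N$, every $z\perp\widehat{\mathcal V}_k$ satisfies*
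$$\|u\|\le N^{44}(\|\xi\|+\|z\|).$$

*Proof.* See Appendix A.3. ∎

The difficult case occurs when the trailing spectrum contributes large fluctuations to the pencil $(T,S)$. These fluctuations are then close to a matrix $W$ from the Gaussian orthogonal ensemble (GOE), whose density is proportional to $\exp(-\|W\|_F^2/4)$. This reduces the problem to the following fact.

**Lemma 3.3.** *Let $B$ be a fixed $\ell\times\ell$ positive semidefinite matrix of rank $k<\ell$, and let $N\ge\max\{N_0,\ell\}$. Let $\mu_1\ge\dots\ge\mu_\ell$ be the eigenvalues of $B+W$, and let $\mathcal Y$ be the span of its leading $k$ eigenvectors. With probability $1-O(1/N)$, uniformly in $B$,*
$$\mu_k-\mu_{k+1}\ge N^{-3}\quad\text{and}\quad\|P_{\mathcal Y}w\|\ge\tfrac14N^{-8}\|w\|\ \text{ for all }w\in\operatorname{range}B,$$
*where $P_{\mathcal Y}$ is the orthogonal projector onto $\mathcal Y$.*

*Proof.* See Appendix A.2. ∎

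Sharper versions of the eigenvalue gap estimate are known [1]. The eigenvector estimate is the part we need most. It places no restriction on the sizes of the nonzero eigenvalues of $B$.

## 4. Structure-Aware Analysis of RGKS

The two theorems in this section are deterministic consequences of Theorem 3.1. For $p=0$, they hold with the explicit constant (3.3).

### 4.1. Bounds from the Estimated Subspace

Our first result says that the subspace geometry bounds of [2] remain valid, in nearly the same form, when the true angles are replaced by the computed ones.

**Theorem 4.1.** *Assume the event of Theorem 3.1. Let $|J|=k$, and suppose the angles $\widehat\varphi_1,\dots,\widehat\varphi_k$ between $\mathcal I_J$ and $\widehat{\mathcal V}_k$ are less than $\pi/2$. Then*
$$\|E_J\|_2\le\|\Sigma_\perp\|_2\sqrt{1+\Lambda^2\sec^2\widehat\varphi_{\max}},$$
$$\|E_J\|_F\le\|\Sigma_\perp\|_F\sqrt{1+\frac{4\Lambda^2}{r_k}\sum_{i=1}^k\sec^2\widehat\varphi_i},$$
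$$\cos\varphi_{\max}(J)\ge\cos\widehat\varphi_{\max}-(\Lambda\gamma_k)^{2q+2}.$$

*Proof.* See Appendix A.4. ∎

Unlike (2.1), the two error bounds stay finite whatever the values of $\gamma_k$ and $\theta_{\max}$. For $f$-dominant skeletons, the first gives
$$\|E_J\|_2\le\sqrt2\,\Lambda\,\sigma_{k+1}\sqrt{1+f^2k(n-k)}.\tag{4.1}$$

### 4.2. Bounds from the True Subspace

Noise can make $\widehat{\mathcal V}_k$ incoherent even when $\mathcal V_k$ is perfectly coherent. In that case $\sec\widehat\varphi_{\max}$ is large for every $J$. Pivoting nevertheless benefits from the geometry of $\mathcal V_k$.

For comparison, consider exact GKS, and let $J_*$ attain $\eta_k$. If $J$ is $f$-dominant for $V_k$, then $\|V_{J_*}V_J^{-1}\|\le fk$. Hence $\|V_J^{-1}\|\le fk\eta_k$, and (1.1) gives
$$\|E_J\|_2\le fk\,\eta_k\,\sigma_{k+1}.\tag{4.2}$$
Randomization changes this bound by a factor of at most $3\Lambda$.

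**Theorem 4.2.** *On the event of Theorem 3.1, every $f$-dominant skeleton for $\widehat V_k$ satisfies*
$$\|E_J\|_2\le3fk\,\Lambda\,\eta_k\,\|\Sigma_\perp\|_2,$$
$$\|E_J\|_F\le\|\Sigma_\perp\|_F\sqrt{1+\frac{9f^2k^3\Lambda^2\eta_k^2}{r_k}},$$
$$\cos\varphi_{\max}(J)\ge\frac1{fk\eta_k}-2(\Lambda\gamma_k)^{2q+2}.$$

*Proof.* See Appendix A.4. ∎

The last inequality addresses the question raised in [4]. Dominant pivots for $\widehat V_k$ have $\sec\varphi_{\max}(J)\le2fk\eta_k$ as soon as $(\Lambda\gamma_k)^{2q+2}\le1/(4fk\eta_k)$.

### 4.3. Comparison with RSVD

Fix $k,p,q,f$, and let $A=\operatorname{diag}(tI_k,I_r)$ with $t^{2q+2}=\frac1{20}\sqrt{r/\ell}$. For large $r$, the bounds $\|\Omega_1\|\le5\sqrt\ell$ and $\sigma_{\min}(\Omega_2)\ge\sqrt r/2$ hold with probability at least $0.95$. The first $k$ entries of any vector in $\widehat{\mathcal V}_k$ then carry at most half of its norm. Therefore
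$$\|A(I-\widehat V_k\widehat V_k^T)\|_2\ge t/2.$$
Both the first factor in (2.2) and the error of the RSVD are thus at least of order $r^{1/(4q+4)}$.

On the other hand, $\eta_k=1$, and $\|E_J\|_2$ equals $1$ if $J=\{1,\dots,k\}$ and $t$ otherwise. For large $r$, Theorem 4.2 excludes the second value with probability at least $1-\delta$. RGKS then returns an optimal rank-$k$ approximation.

There is a similar separation in the Frobenius norm. With the other parameters fixed, Theorem 4.2 shows that the error ratio of RGKS tends to $1$ whenever $r_k\to\infty$ and $\eta_k^2\sqrt{\log r_k}=o(r_k)$. For the RSVD with $q=0$ and $p\ge2$, a long flat tail can keep the mean squared ratio at $1+k/(p-1)-o(1)$ or higher, whatever the singular vectors [6].

## 5. A Matching Lower Bound

One might hope that the losses from geometry and from randomization add rather than multiply. One might also hope that oversampling with $p\gg\log r_k$ removes the second loss. Neither is true.

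**Theorem 5.1.** *Fix $k\ge2$ and $f\ge1$, and let $r$ be a sufficiently large integer. Let $\nu\ge1$ be any integer, and suppose $k+p\le r^{1/4}$ and $q\le\log\log r$. There is a square matrix of order $n=k-1+\nu+2r$, with $\gamma_k<1$, $r_k=5r/4$, and $\eta_k=\sqrt\nu$, for which the following holds. With probability at least $0.9$, every $f$-dominant skeleton for $\widehat V_k$ satisfies*
$$\|E_J\|_2\ge\frac{\eta_k}{4fk}\left(\frac{\log r}{100f^2k^2}\right)^{1/(4q+4)}\|\Sigma_\perp\|_2.$$

*Proof.* See Appendix A.5. ∎

GKS satisfies (4.2) on the same matrix, so the logarithmic factor is caused by randomization alone. Taking $\nu=r$ shows that (4.1) and the first bound of Theorem 4.1 also have the correct order.

The construction hides one singular direction beneath the largest noise entries of the sketch. Oversampling does not help because the truncation in line 3 of Algorithm 2.1 is almost independent of the hidden direction.

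## 6. Conclusions

For fixed rank and oversampling, randomizing GKS costs a factor of order $(\log r_k)^{1/(4q+4)}$ in the worst case. The cost is small because a skeleton tests the estimated subspace only on vectors that are sparse modulo $\mathcal V_k$. This gives a mechanism both for the robustness of RGKS and for its ability to outperform the RSVD.

Two questions remain. The first is the correct dependence on $k$, and in particular whether a constant as small as (3.3) holds for every $p$. The second is whether another way of truncating the sketch to rank $k$ could make use of the oversampling that is wasted in Theorem 5.1.

## References

1. M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, Commun. Contemp. Math., 19 (2017).
2. R. Armstrong, A. Buzali, and A. Damle, *Structure-aware analyses and algorithms for interpolative decompositions*, arXiv:2310.09452.
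3. A. Cortinovis and D. Kressner, *Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation*, arXiv:2412.13992.
4. A. Damle, *Computing strong rank-revealing factorizations for matrices with orthonormal rows*, arXiv:2607.13532.
5. Y. Dong and P.-G. Martinsson, *Simpler is better: a comparative study of randomized pivoting algorithms for CUR and interpolative decompositions*, Adv. Comput. Math., 49 (2023).
6. E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.
7. G. Golub, V. Klema, and G. W. Stewart, *Rank degeneracy and least squares problems*, technical report, Stanford University, 1976.
8. L. Grigori and Z. Xue, *Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation*, arXiv:2503.18496.
9. M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996).
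10. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).
11. Y. P. Hong and C.-T. Pan, *Rank-revealing QR factorizations and the singular value decomposition*, Math. Comp., 58 (1992).
12. A. Osinsky, *Close to optimal column approximations with a single SVD*, arXiv:2308.09068.
13. D. Pollard, *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, 2002.
14. A. K. Saibaba, *Randomized discrete empirical interpolation method for nonlinear model reduction*, SIAM J. Sci. Comput., 42 (2020).
15. A. Sankar, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl., 28 (2006).
16. D. C. Sorensen and M. Embree, *A DEIM induced CUR factorization*, SIAM J. Sci. Comput., 38 (2016).
17. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
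18. J. Xiao, M. Gu, and J. Langou, *Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations*, arXiv:1804.05138.
19. Y. Zhang and M. Tang, *Perturbation analysis of randomized SVD and its applications to high-dimensional statistics*, arXiv:2203.10262.

## Appendix A. Proofs

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. In Appendices A.2 and A.3, an event is *likely* if it fails with probability $O(1/N)$.

### A.1. Proof of the Sparse Accuracy Bound

Scale $A$ so that $\sigma_{k+1}=1$. Hölder's inequality in the eigenbasis of $K$ gives
$$\|Az\|\le\|K^{q+1}z\|^{1/(2q+2)}\|z\|^{1-1/(2q+2)},$$
so (3.2) follows from (3.1). If $\operatorname{rank}A\le\ell$, then almost surely $QQ^TA=A$. In that case $\widehat{\mathcal V}_k$ is an exact leading subspace and $\|K^{q+1}z\|\le\|z\|$. We may thus assume $\operatorname{rank}A>\ell$.

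Let $F=V_\perp\Sigma_\perp^{2q+2}V_\perp^T$, so that $\|F\|=1$ and $\|F\|_F^2\le r_k$. For $z=v+c$ we have $Fz=Fc$. Therefore
$$\|K^{q+1}z\|\le\|u\|+\|c\|,\qquad\|\xi\|=\|\Omega^TFc\|\le\zeta\|c\|,\tag{A.1}$$
where $\zeta$ is the supremum of $\|\Omega^TFc\|$ over unit vectors with at most $2k$ nonzero entries.

The Chevet–Gordon inequality [17] states that, for any subset $U$ of the unit ball,
$$\mathbb E\sup_{a\in U}\|\Omega^Ta\|\le\sqrt\ell+\mathbb E\sup_{a\in U}g^Ta,$$
with $g$ a standard Gaussian vector. Hence $\mathbb E\zeta\le\sqrt\ell+(\mathbb EY)^{1/2}$, where $Y$ is the largest sum of at most $2k$ of the squares $(Fg)_j^2$.

The entry $(Fg)_j$ has variance $s_j^2\le1$, and $\sum_js_j^2\le r_k$. By convexity,
$$e^{Y/(8k)}\le1+\frac1{2k}\sum_j\big(e^{(Fg)_j^2/4}-1\big),\qquad\mathbb E\,e^{(Fg)_j^2/4}-1=(1-s_j^2/2)^{-1/2}-1\le\frac{s_j^2}2.$$
Jensen's inequality gives $\mathbb EY\le8k\log(1+r_k/(4k))$. Since $\zeta$ is a $1$-Lipschitz function of $\Omega$, Gaussian concentration yields, with probability at least $1-\delta/2$,
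$$\zeta\le\sqrt\ell+\sqrt{8k\log(1+r_k/(4k))}+\sqrt{2\log(2/\delta)}.\tag{A.2}$$

If $p=0$, then $\|u\|\le\|\Omega_1^{-1}\|\|\xi\|$. By (2.3), $\|\Omega_1^{-1}\|\le5\sqrt k/\delta$ with probability at least $1-\delta/2$. Together with (A.1) and (A.2), this proves (3.1) with the constant (3.3).

If $p\ge1$, apply Lemma 3.2 with $N=\max\{N_0,\ell,q+1,2C_0/\delta\}$. This proves (3.1) with $\Lambda^{2q+2}$ replaced by $1+N^{44}(1+\zeta)$. Since $(q+1)^{1/(2q+2)}$ is bounded, both constants are at most (1.2) for a suitable $C$. ∎

### A.2. Proof of the GOE Lemma

Choose coordinates in which $\operatorname{range}B$ is spanned by the first $k$ unit vectors. For an invertible $\ell\times\ell$ matrix $Z$, let $O(Z)=[o_1\cdots o_\ell]$ be the result of Gram–Schmidt orthogonalization. Put
$$M(\mu,Z)=O(Z)\operatorname{diag}(\mu)O(Z)^T.$$
By Weyl's integration formula, $B+W$ has the law of $M(\mu,Z)$ when $(\mu,Z)$ has density
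$$\rho(\mu,Z)\propto\prod_{i<j}(\mu_i-\mu_j)\,\exp\Big(-\tfrac14\|M(\mu,Z)-B\|_F^2-\tfrac12\|Z\|_F^2\Big),\qquad\mu_1>\dots>\mu_\ell.$$
We work in this representation, with $W=M-B$. The subspace $\mathcal Y$ is spanned by the first $k$ columns of $Z$. The triangular factor of $Z$ has the same law as for a standard Gaussian matrix, so $\mathbb E\|Z\|_F^2=\ell^2$. Also $\mathbb E\|W\|_F^2=\ell(\ell+1)$, and Weyl's inequality gives
$$-\|W\|\le\mu_\ell\le\mu_{k+1}\le\|W\|.\tag{A.3}$$

**The gap.** Let $\mu(t)$ be obtained by subtracting $t\ge0$ from $\mu_{k+1},\dots,\mu_\ell$. The product in $\rho$ increases with $t$, and $\|\partial_tM\|_F\le\sqrt\ell$. Hence $-\partial_t\rho\le\frac12\sqrt\ell\,\|W\|_F\,\rho$ along this path. Since $\rho\to0$ as $t\to\infty$,
$$\rho(\mu,Z)\le\tfrac12\sqrt\ell\int_0^\infty(\|W\|_F\,\rho)(\mu(t),Z)\,dt.$$
Integrate over the set $\{\mu_k-\mu_{k+1}\le N^{-3}\}$. Any given point is reached from this set only for $t$ in an interval of length at most $N^{-3}$. The probability of the set is therefore at most
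$$\tfrac12N^{-3}\sqrt\ell\,\mathbb E\|W\|_F=O(1/N).$$

**Shears barely change the law of $\mathcal Y$.** Fix a matrix $\Xi$ that is zero outside its upper right $k\times(\ell-k)$ block $\Xi_{12}$. Then $\Xi^2=0$ and $\Xi B=0$. The maps $Z\mapsto(I+t\Xi)Z$ form a one-parameter group that preserves Lebesgue measure. Let a dot denote the derivative along this group at $t=0$.

Differentiating the QR factorization of $Z$ shows that the skew-symmetric matrix $O^T\dot O$ agrees with $O^T\Xi O$ below the diagonal. Thus $O^T\dot MO$ is symmetric with zero diagonal, and
$$(O^T\dot MO)_{ij}=(\mu_j-\mu_i)\,o_i^T\Xi o_j,\qquad i>j.$$
The differences $\mu_j-\mu_i$ may be huge. However, $\Xi M=\Xi W$, so (A.3) gives
$$(\mu_j-\mu_\ell)\|\Xi o_j\|=\|\Xi(W-\mu_\ell I)o_j\|\le2\|\Xi\|\|W\|.$$
Since $0\le\mu_j-\mu_i\le\mu_j-\mu_\ell$ for $i>j$, we get $\|\dot M\|_F\le\sqrt{8\ell}\,\|\Xi\|\|W\|$. Therefore
$$\int|\dot\rho|\le\mathbb E\Big[\tfrac12\|W\|_F\|\dot M\|_F+\|\Xi\|\|Z\|_F^2\Big]\lesssim N^3\|\Xi\|.$$
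Integrate over $0\le t\le1$, using the group property and the preservation of measure. This shows that the laws of $\mathcal Y$ and $(I+\Xi)\mathcal Y$ differ by $O(N^3\|\Xi\|)$ in total variation.

**A random shear gives a good angle.** Call a $k$-dimensional subspace *good* if the cosine of its largest angle with $\operatorname{range}B$ is at least $N^{-8}/4$. Let $\Gamma=[\Gamma_1\ \Gamma_2]$ be an independent $k\times\ell$ standard Gaussian matrix, with $\Gamma_1$ square, and let $\epsilon=N^{-6}$. On the likely event $\|\Gamma\|\le N^2$, define
$$\Xi_{12}=\epsilon(I+\epsilon\Gamma_1)^{-1}\Gamma_2,\qquad\text{so that }\|\Xi\|\le2N^{-4}.$$

Let $X$ be an orthonormal basis for $\mathcal Y$, with top $k\times k$ block $X_1$. The top block of $(I+\Xi)X$ is
$$(I+\epsilon\Gamma_1)^{-1}(X_1+\epsilon\Gamma X).$$
Given $X$, the matrix $\Gamma X$ is standard Gaussian. By (2.3), it is likely that $\sigma_{\min}(X_1+\epsilon\Gamma X)\ge N^{-8}$. Both $I+\epsilon\Gamma_1$ and $I+\Xi$ have norm at most $2$, so $(I+\Xi)\mathcal Y$ is likely to be good.

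For each fixed $\Gamma$ with $\|\Gamma\|\le N^2$, the law of this subspace is within $O(1/N)$ of the law of $\mathcal Y$. Hence $\mathcal Y$ is likely to be good, which is the second claim. ∎

### A.3. Proof of the Truncation Lemma

Define
$$a_i=\lambda_i^{2q+1},\quad\tau=\sum_{i>k}a_i,\quad\bar\lambda=\frac1\tau\sum_{i>k}a_i\lambda_i,\quad d_i=a_i(\lambda_i-\bar\lambda),\quad s^2=\sum_{i>k}d_i^2.$$
For $i>k$ we have $|d_i|\le a_i\le1$, and these $d_i$ sum to zero. In particular, $\tau\ge\max\{1,s^2\}$. For $i\le k$ we have $d_i\ge a_i(\lambda_i-1)\ge0$.

The trailing parts of the pencil are
$$S_0=\sum_{i>k}a_i\omega_i\omega_i^T,\qquad T_0=\sum_{i>k}a_i\lambda_i\omega_i\omega_i^T\preceq S_0,$$
and we put
$$D=T_0-\bar\lambda S_0=\sum_{i>k}d_i(\omega_i\omega_i^T-I).$$
We have $\mathbb E\|\omega_i\omega_i^T-I\|_F^2=\ell(\ell+1)$. By Markov's inequality, and by (2.3) applied to a square submatrix of $\Omega_1$, it is likely that
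$$\|\Omega_1\|\le N^2,\quad\|\Omega_1^\dagger\|\le N^2,\quad\|D\|\le N^2s,\quad\|S_0-\tau I\|\le N^2\sqrt\tau.\tag{A.4}$$
Assume (A.4). We distinguish three cases, which depend only on the spectrum and on $q$ and $N$.

**Case 1: a short tail, $\tau\le N^{20}$.** Put $\beta=\|S_0\|^{1/2}\le2N\sqrt\tau$ and fix $j>k$. Since $x_j^TTx_j=\widehat\lambda_jx_j^TSx_j=1$ and $\widehat\lambda_j\le1$, both $\|T_0x_j\|$ and $\|\widehat\lambda_jS_0x_j\|$ are at most $\beta$. The equation $(T-\widehat\lambda_jS)x_j=0$ now gives
$$\big\|\big(a_i(\lambda_i-\widehat\lambda_j)\,\omega_i^Tx_j\big)_{i\le k}\big\|\le2\beta N^2.$$
The normalization of $x_j$ gives $\|(\lambda_i^{q+1}\omega_i^Tx_j)_{i\le k}\|\le1$. Moreover, for $\lambda\ge1$,
$$\lambda^{2q+2}\le\lambda^{q+1}+(q+1)\lambda^{2q+1}(\lambda-1).$$
Combining these facts,
$$\|Tx_j\|\le\beta+N^2(1+2\beta N^3)\lesssim N^6\sqrt\tau.$$
Since $\sum_jTx_jx_j^T=I$, the vector in (3.4) equals $y=\sum_{j>k}(\widehat v_j^Tz)\,Tx_j$. Hence $\|y\|\lesssim N^{17}\|z\|$. The inequality $\|u\|\le N^2(\|y\|+\|\xi\|)$ proves the lemma in this case.

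**A symmetric model for $\tau>N^{20}$.** For the other two cases, we approximate the pencil by one symmetric matrix. Put $h=4N^2\max\{s,1\}$ and $b_i=d_i+ha_i/\tau>0$ for $i\le k$. Define
$$B=\Omega_1^T\operatorname{diag}(b_i)\,\Omega_1,\qquad H_0=D+\frac h\tau S_0,\qquad H=B+H_0=T-\Big(\bar\lambda-\frac h\tau\Big)S.$$
By (A.4), $\|H_0-hI\|\le h/2$, and so $H\succeq(h/2)I$. The matrix $R=(h/\tau)H^{-1}S$ has eigenvectors $x_1,\dots,x_\ell$. Its eigenvalues are positive and nondecreasing in this order. We have
$$R-hH^{-1}=hH^{-1}(S_0/\tau-I)+\frac h\tau H^{-1}\Omega_1^T\operatorname{diag}(a_i)_{i\le k}\,\Omega_1.\tag{A.5}$$
The first term on the right has norm at most $2N^2/\sqrt\tau$.

To bound the second term, note that $\|H^{-1}B\|=\|I-H^{-1}H_0\|\le4$. Multiplying by $\Omega_1^\dagger$ gives $\|H^{-1}\Omega_1^T\operatorname{diag}(b_i)\|\le4N^2$. Also $\|H^{-1}\Omega_1^T\|\le1$. For $i\le k$,
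$$a_i\le1+(2q+1)a_i(\lambda_i-1)\le1+2Nb_i.\tag{A.6}$$
Hence $\|H^{-1}\Omega_1^T\operatorname{diag}(a_i)_{i\le k}\|\le1+8N^3$. Since $h\le4N^2\sqrt\tau$, the second term in (A.5) is $O(N^7/\sqrt\tau)$.

For any symmetric $\widetilde D$ with $\|\widetilde D\|\le h/2$, define
$$\widetilde R=h(B+\widetilde D+hI)^{-1},\qquad\text{so that }0\prec\widetilde R\preceq2I.$$
The preceding estimates and the resolvent identity give
$$\varepsilon:=\|R-\widetilde R\|\lesssim\frac{N^7}{\sqrt\tau}+\frac{\|D-\widetilde D\|}{h}.\tag{A.7}$$

We use this approximation as follows. Suppose an open interval of length $g$ in $(0,2]$ contains no eigenvalue of $\widetilde R$ and has at most $k$ eigenvalues to its left. Let $\widetilde P$ be the spectral projector for those eigenvalues. Then, for $0<\kappa\le1$, any vector $w$, and any $y\perp\mathcal X$,
$$\|\widetilde Pw\|\ge\kappa\|w\|\ \text{ and }\ \varepsilon\le\frac{\kappa g^2}{32}\quad\Longrightarrow\quad\|w\|\le\frac4\kappa\|y-w\|.\tag{A.8}$$

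To prove (A.8), take the circle centered at $0$ through the midpoint of the interval. On this circle the resolvents of $\widetilde R$ and $R$ have norms at most $2/g$ and $4/g$. The Riesz projector $P$ of $R$ for this circle therefore satisfies $\|P-\widetilde P\|\le16\varepsilon/g^2\le\kappa/2$. It has the same rank as $\widetilde P$ and belongs to the smallest eigenvalues of $R$, so its range lies in $\mathcal X$. Thus $P^Ty=0$, and
$$\tfrac\kappa2\|w\|\le\|P^Tw\|=\|P^T(w-y)\|\le2\|w-y\|.$$

**Case 2: a long tail with small fluctuations, $\tau>N^{20}$ and $s\le N^{70}$.** Take $\widetilde D=D$, so that $\varepsilon\lesssim N^{-3}$. On the $p$-dimensional kernel of $B$, the quadratic form of $\widetilde R^{-1}$ is at most $3/2$. Hence at most $k$ eigenvalues of $\widetilde R$ lie below $2/3$. It follows that $[1/3,2/3]$ contains an eigenvalue-free interval of length $g=1/(3N)$.

Split $u=u'+u''$, where $u'$ keeps the entries with $b_i\ge6hN^4$. Put $w=\Omega_1^Tu'$. Since $B+D+hI\succeq B$,
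$$\tfrac13\|(I-\widetilde P)w\|^2\le w^T\widetilde Rw\le h\sum_{i\le k}\frac{(u_i')^2}{b_i}\le\frac{\|u'\|^2}{6N^4}\le\tfrac16\|w\|^2.$$
So (A.8) applies with $\kappa=1/2$ once $N_0$ is large. It gives
$$\|u'\|\le N^2\|w\|\le8N^2\big(N^2\|u''\|+\|\xi\|\big).$$
For the remaining indices, (A.6) yields $\lambda_i^{2q+2}=d_i+\bar\lambda a_i\lesssim hN^5\lesssim N^{77}$. Thus $\|u''\|\lesssim N^{39}\|z\|$, and $\|u\|\lesssim N^{43}(\|z\|+\|\xi\|)$.

**Case 3: large fluctuations, $s>N^{70}$.** Here $\tau\ge s^2$, so the symmetric model is available.

We use Yurinskii's coupling [13, section 10.4]. Consider independent centered vectors in $\mathbb R^d$ whose norms have third moments summing to $m_3$. For each $t>0$, their sum can be coupled to a centered Gaussian vector with the same covariance so that the two differ by more than $3t$ with probability
$$O\big(\Delta(1+|\log\Delta|)\big),\qquad\Delta=m_3d/t^3.$$

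Apply this to $D/s$ in the space of symmetric matrices with the Frobenius norm. Its covariance is that of the GOE. We have $d\le N^2$ and
$$m_3\lesssim N^3\sum_{i>k}|d_i|^3/s^3\le N^3/s.$$
With $t=s^{-1/4}$ we get $\Delta\lesssim N^{-12}$. So there is a GOE matrix $W$ for which $\|D/s-W\|\le3s^{-1/4}$ is likely. The coupling involves only $\Omega_2$ and auxiliary randomness, so $W$ may be taken independent of $\Omega_1$.

Take $\widetilde D=sW$. Then $\|W\|\le2N^2$, so $\|\widetilde D\|\le h/2$. By (A.7), $\varepsilon\lesssim N^{-19}$, and
$$\widetilde R=\Big(I+\frac{B/s+W}{4N^2}\Big)^{-1}.$$
Apply Lemma 3.3 to $B/s$, conditionally on $\Omega_1$. Because $|\mu_{k+1}|\le2N^2$ by (A.3), the $k$ smallest eigenvalues of $\widetilde R$ are separated from the rest by $g\gtrsim N^{-5}$. Their eigenspace is $\mathcal Y$.

The vector $w=\Omega_1^Tu$ lies in $\operatorname{range}B$, so we may take $\kappa=N^{-8}/4$. Since $\kappa g^2\gtrsim N^{-18}$, (A.8) applies for large $N_0$. As $y-w=\xi$, it gives
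$$\|u\|\le N^2\|w\|\le16N^{10}\|\xi\|.$$

In each case the events used do not depend on $z$. Increasing $N_0$ absorbs the implied constants into $N^{44}$. ∎

### A.4. Proof of the RGKS Error Bounds

Let
$$\Pi=I_{:,J}\widehat V_J^{-T}\widehat V_k^T$$
be the oblique projector onto $\mathcal I_J$ along $\widehat{\mathcal V}_k^\perp$, as in [16]. Its nonzero singular values are the $\sec\widehat\varphi_i$. A nontrivial projector and its complement have the same norm, so $\|I-\Pi\|=\sec\widehat\varphi_{\max}$. Since $E_J\Pi=0$, every vector $x$ satisfies
$$\|E_Jx\|\le\|A(I-\Pi)x\|,\qquad(I-\Pi)x\perp\widehat{\mathcal V}_k.\tag{A.9}$$
In both the spectral and the Frobenius norm, we also have
$$\|E_J\|^2\le\|E_JV_k\|^2+\|\Sigma_\perp\|^2.\tag{A.10}$$

**Theorem 4.1.** For a unit vector $v\in\mathcal V_k$, apply Theorem 3.1 with $c=-\Pi v$ and $z=v+c$. Both $c$ and $z$ have norm at most $\sec\widehat\varphi_{\max}$. By (3.2) and (A.9),
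$$\|E_JV_k\|_2\le\Lambda\sigma_{k+1}\sec\widehat\varphi_{\max}.$$
Both norms are also at most $1+\|\Pi v\|$. Summing over the columns of $V_k$ gives
$$\|E_JV_k\|_F^2\le\Lambda^2\sigma_{k+1}^2(2k+2\|\Pi\|_F^2)\le4\Lambda^2\sigma_{k+1}^2\sum_i\sec^2\widehat\varphi_i.$$
The two error bounds follow from (A.10).

For the angle bound, choose the unit vector $v\in\mathcal V_k$ so that $\|v_J\|=\cos\varphi_{\max}(J)$. By (3.1),
$$1-\cos\varphi_{\max}(J)\sec\widehat\varphi_{\max}\le v^Tz\le\frac{\|K^{q+1}z\|}{\sigma_k^{2q+2}}\le(\Lambda\gamma_k)^{2q+2}\sec\widehat\varphi_{\max}.$$
Multiplying by $\cos\widehat\varphi_{\max}$ completes the proof. ∎

**Theorem 4.2.** Let $J_*$ attain $\eta_k$. Any unit vector $x$ splits as $x=x_*+x_\perp$, with $x_*\in\mathcal I_{J_*}$ and $x_\perp\perp\mathcal V_k$. By the same projector identity, both parts have norm at most $\eta_k$.

Dominance gives
$$\|\Pi x_*\|\le\|\widehat V_{J_*}\widehat V_J^{-1}\|\,\|x_*\|\le fk\eta_k.$$
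Thus $z=(I-\Pi)x_*$ has at most $2k$ nonzero entries and norm at most $2fk\eta_k$. Apply Theorem 3.1 with $c=z$. By (A.9),
$$\|E_Jx\|\le\|Az\|+\|Ax_\perp\|\le(2fk\Lambda+1)\eta_k\sigma_{k+1}.$$
This proves the spectral bound. The Frobenius bound follows from (A.10) and $\|E_JV_k\|_F^2\le k\|E_J\|_2^2$.

Finally, choose the unit vector $x\in\mathcal V_k$ with $\|x_J\|=\cos\varphi_{\max}(J)$. Then $x^Tx_*=1$, and (3.1) gives
$$1-fk\eta_k\cos\varphi_{\max}(J)\le x^Tz\le2fk\eta_k(\Lambda\gamma_k)^{2q+2}.$$
This is the angle bound. ∎

### A.5. Proof of the Lower Bound

Partition the coordinates into $\{1,\dots,k-1\}$, a group $G_0$ of size $\nu$, and groups $G_1,G_2$ of size $r$. Let $w$ be the normalized indicator vector of $G_0$. Set
$$\alpha=\min\Big\{1,\frac{2fk}{\sqrt\nu}\Big\},\qquad t^{2q+2}=\frac{\sqrt{\log r}}{10fk}>1.$$
Define orthonormal vectors
$$v_1=\alpha e_1+\sqrt{1-\alpha^2}\,w,\qquad v_i=e_i\ \ (1<i<k),\qquad v_k=\sqrt{1-\alpha^2}\,e_1-\alpha w.$$
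With $P_{G_j}$ the coordinate projector onto $G_j$, let
$$A=\beta\sum_{i<k}v_iv_i^T+t\,v_kv_k^T+P_{G_1}+\tfrac12P_{G_2},$$
where $\beta>t/\alpha$ will be chosen large. Then $\sigma_{k+1}=1$ and $r_k=5r/4$. Moreover $\mathcal V_k=\operatorname{span}\{e_1,\dots,e_{k-1},w\}$, so $\eta_k=\sqrt\nu$.

If $J$ is $f$-dominant, then
$$\|y\|_\infty\le fk\,\|y_J\|_\infty\qquad\text{for all }y\in\widehat{\mathcal V}_k.\tag{A.11}$$
We use this to determine $J$.

**The first $k-1$ indices are selected.** By [10, Theorems 9.1–9.3], the error of the truncated RSVD is at most
$$1+\big(1+\|\Omega_2\|\|\Omega_1^\dagger\|\big)^{1/(2q+1)},$$
which does not depend on $\beta$. For $i<k$, that error is at least $\beta\|(I-\widehat V_k\widehat V_k^T)v_i\|$. Hence $\widehat V_k\widehat V_k^Tv_i\to v_i$ almost surely as $\beta\to\infty$.

The $i$th entry of $v_i$ is at least $2fk$ times as large as any other entry. For large enough $\beta$, (A.11) therefore forces $\{1,\dots,k-1\}\subset J$ with probability at least $0.99$.

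**Truncation does not detect $v_k$.** Choose a unit vector $x\in\mathcal X$ orthogonal to $\omega_1,\dots,\omega_{k-1}$, as a measurable function of these vectors and of $(T,S)$. We claim that $\omega_k^Tx$ is within $o(1)$ of a standard Gaussian in total variation as $r\to\infty$, uniformly in the other parameters.

Let $W_j=\Omega^TP_{G_j}\Omega$ for $j=1,2$. These are independent Wishart matrices with $r$ degrees of freedom, and they are independent of $\omega_1,\dots,\omega_k$. Apart from terms involving $\omega_1,\dots,\omega_{k-1}$, the matrices $S$ and $T$ are respectively
$$t^{4q+2}\omega_k\omega_k^T+W_1+4^{-(2q+1)}W_2\qquad\text{and}\qquad t^{4q+4}\omega_k\omega_k^T+W_1+4^{-(2q+2)}W_2.$$
Solving a $2\times2$ linear system shows that both $\omega_k$ terms can be absorbed by shifts $W_j\mapsto W_j+c_j\omega_k\omega_k^T$, where
$$|c_j|\le16^{q+1}t^{4q+4}\le16(\log r)^4.$$

The Wishart density, extended by zero, is continuously differentiable for our parameters. Its logarithmic derivative in a fixed direction $\omega\omega^T$ is
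$$\tfrac12\big((r-\ell-1)\,\omega^TW_j^{-1}\omega-\|\omega\|^2\big).$$
Since $\|\omega\|^2/(\omega^TW_j^{-1}\omega)$ is chi-squared with $r-\ell+1$ degrees of freedom, this derivative has mean absolute value at most $\|\omega\|^2/\sqrt{r-\ell-3}$.

Deleting the $\omega_k$ terms from the pencil thus changes the joint law of $(T,S,\omega_1,\dots,\omega_k)$ by
$$O\big(\ell(\log r)^4/\sqrt r\big)=o(1)$$
in total variation. After the deletion, $x$ is independent of $\omega_k$, which proves the claim. In particular, $|\omega_k^Tx|\le4$ with probability at least $0.99$ for large $r$.

**The last index is a noise coordinate.** For a fixed unit vector $x'$, the Gaussian tail estimate gives
$$\Pr\big\{\|P_{G_1}\Omega x'\|_\infty\le\sqrt{\log r}\big\}\le\exp\big(-c\sqrt{r/\log r}\big)$$
with an absolute $c>0$. The unit sphere of $\mathbb R^\ell$ has a $1/r$-net with at most $(3r)^\ell$ points, and $\ell\le r^{1/4}$. Also $\|P_{G_1}\Omega\|\le r$ with probability $1-o(1)$. A union bound shows that, with probability $1-o(1)$, every unit vector $x'$ satisfies
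$$\|P_{G_1}\Omega x'\|_\infty\ge\sqrt{\log r}-1\ge\tfrac12\sqrt{\log r}.$$

Now consider the vector
$$y=K^{q+1}\Omega x=t^{2q+2}(\omega_k^Tx)\,v_k+P_{G_1}\Omega x+4^{-(q+1)}P_{G_2}\Omega x\in\widehat{\mathcal V}_k.$$
It has $\|y\|_\infty\ge0.5\sqrt{\log r}$. Its entries outside $G_1\cup G_2$ have modulus at most $4t^{2q+2}=0.4\sqrt{\log r}/(fk)$. By (A.11), $J$ must meet $G_1\cup G_2$.

**The resulting error.** With probability at least $0.9$, every $f$-dominant skeleton therefore has the form $\{1,\dots,k-1,j\}$ with $j\in G_1\cup G_2$. The plane $\operatorname{span}\{e_1,w\}$ is invariant under $A$, and the restriction of $A$ to it has determinant $\beta t$. All selected columns other than $Ae_1$ are orthogonal to this plane. Using $\beta>t/\alpha$, we conclude that
$$\|E_J\|_2\ge\|E_Jw\|=\frac{\beta t}{\|Ae_1\|}=\frac{\beta t}{\sqrt{\beta^2\alpha^2+t^2(1-\alpha^2)}}\ge\frac t{2\alpha}\ge\frac{\eta_k\,t}{4fk}.$$
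Substituting the value of $t$ proves the theorem. ∎
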